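# Optimal Outlier Weights for Hankel Structured Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured robust PCA cleans a trajectory by minimizing the nuclear norm of its Hankel matrix plus a weighted $\ell_1$ norm of the residual. A frame may occur $\nu$ times in that matrix, and existing formulations charge an error in it either once or $\nu$ times. We ask which charge is best. We consider $n\times n$ Hankel matrices of undamped trajectories, with no separation between frequencies. Each frame is corrupted independently, with a fixed probability $p<1/2$, by an arbitrary value. For every charge that is nondecreasing in $\nu$ and grows at most proportionally, we determine the largest model order at which all such trajectories are recovered, up to constants depending on $p$. With the best scaling, the charge $\nu^\theta$, $0\le\theta\le1$, reaches order $n^{\min\{\theta,\,1/(4\theta)\}}$. Thus charging once gives bounded order, charging $\nu$ times gives $n^{1/4}$, and charging $\sqrt\nu$ times gives $\sqrt n$, with no logarithmic loss. No weights fixed in advance exceed order $\sqrt n$. As a by-product, the quadratic dependence on the order in Chen and Chi's guarantee for Robust-EMaC is necessary.

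## 1. Introduction

Robust PCA [3] separates a low rank matrix from sparse errors by convex optimization. Ayazoglu, Sznaier and Camps [1] gave a fast algorithm for its structured version (SRPCA) and used it to clean trajectories in which each frame was corrupted with probability 0.2. For data $d=(d_0,\dots,d_{2n-2})$ and square Hankel matrices $H(a)=[a_{i+j}]_{i,j=0}^{n-1}$, their cleaning program reads

$$\min_a\; F(a)\doteq\|H(a)\|_*+\sum_k\lambda_k|d_k-a_k|. \tag{1}$$

Frame $k$ occurs $\nu_k=\min\{k+1,\,2n-1-k\}$ times in $H(a)$, so the entrywise $\ell_1$ norm of ordinary robust PCA gives $\lambda_k\propto\nu_k$. The weights in [1] are designed to cancel these repetitions, which gives $\lambda_k=1$.

A simple example shows that this choice matters. Let all weights equal $\beta$, and let $n$ be a multiple of 3. The clean periodic trajectory

$$x=(0,0,1,0,0,1,\dots)$$

has $\|H(x)\|_*=n$ and fewer than $2n/3$ nonzero frames. If $\beta\le 3/2$, then (1) prefers $a=0$ to $a=x$. On the other hand, changing $a_0$ by $t$ changes the nuclear norm by at most $|t|$. If $\beta>1$, an outlier in the first frame is therefore always copied to the output. No constant weight handles both situations, however long the trajectory is.

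This paper determines how the weights should depend on the number of repetitions. Table 1 summarizes the answer, which is stated precisely in Section 3.

| Weights | Largest recoverable order |
|---|---|
| $\lambda_k\propto 1$, as in [1] | $O(1)$ |
| $\lambda_k\propto\nu_k$, as in [5] | $\Theta(n^{1/4})$ |
| $\lambda_k\propto\sqrt{\nu_k}$ | $\Theta(n^{1/2})$ |
| any weights fixed in advance | $O(n^{1/2})$ |

*Table 1. Worst case over undamped trajectories and outlier values, for random outlier positions of fixed rate $p\in(0,1/2)$ and the best overall scale.*

The closest earlier result is due to Chen and Chi [5, Theorem 3]. Their program, Robust-EMaC, is (1) with entrywise weights on $m$ randomly observed frames. It recovers a fixed sum of $r$ sinusoids with incoherence parameter $\mu_1$ when $m\gtrsim\mu_1^2r^2\log^3n$ and $p\le0.1$. They remark that somewhat larger rates are possible. For fully observed scalar data, square root weights remove both the incoherence assumption and the logarithms. They also allow every $p<1/2$ and give a guarantee for all undamped trajectories at once.

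Other guarantees concern different regimes. Nonconvex Hankel methods allow arbitrary outlier positions, but require incoherence and an outlier fraction $O(1/r)$; see [2] and the references there. Atomic norm demixing [9] handles on the order of $n/\log^2n$ sinusoids and outliers, assuming separated frequencies and random phases. Hankel completion without separation is studied in [14], and our outlier model is studied for Fourier-sparse functions in [4]. The factors $\sqrt{\nu_k}$ are familiar as the normalization that makes $H$ an isometry [2, 5]. To our knowledge, their optimality as $\ell_1$ weights has not been considered.

## 2. Preliminaries

### 2.1. Notation

| Symbol | Meaning |
|---|---|
| $\lVert M\rVert$, $\lVert M\rVert_F$, $\lVert M\rVert_*$ | operator, Frobenius and nuclear norms |
| $\lVert u\rVert_\lambda$ | $\sum_k\lambda_k\lvert u_k\rvert$, with $\lambda_k\ge0$ |
| $\mathbb T$, $d\zeta$, $\lvert I\rvert$ | unit circle, arc length normalized to total 1, length of an arc |
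| $\mathcal P_L$ | polynomials of degree less than $L$, identified with $\mathbb C^L$ inside the Hardy space $H^2$ |
| $\Pi_L$ | projection onto the first $L$ coordinates |
| $c,C$ and $c_p,C_p$ | positive constants, absolute and depending only on $p$ respectively, which may change between occurrences |

### 2.2. Background results

We use the following standard facts.

**(F1)** $\|AXB\|_*\le\|A\|\|X\|_*\|B\|$ and $\|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|_F$. The nuclear norms of disjoint principal blocks of $X$ sum to at most $\|X\|_*$. The nuclear norm is additive on matrices with orthogonal row spaces and orthogonal column spaces.

**(F2)** (Fejér–Riesz) A nonzero, nonnegative trigonometric polynomial of degree at most $N$ equals $|Q|^2$ on $\mathbb T$, for a polynomial $Q$ of degree at most $N$ with no zeros in the open disc. Such a $Q$ is an outer function.

**(F3)** (Bernstein's inequality in $L^1$) A trigonometric polynomial $V$ of degree at most $N$ satisfies $\int|V'|\le2\pi N\int|V|$. The derivative is taken with respect to normalized arc length.

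**(F4)** (Dudley's tail bound [13, Theorem 8.1.6]) Suppose that $X_u-X_v$ has subgaussian norm at most $C\|u-v\|_2$ on a set $\mathcal K\ni0$ of radius $\varrho$, and that $X_0=0$. With probability at least $1-2e^{-s^2}$,

$$\sup_{u\in\mathcal K}X_u\le C\int_0^\infty\sqrt{\log\mathcal N(\mathcal K,\delta)}\,d\delta+Cs\varrho ,$$

where $\mathcal N$ is the Euclidean covering number. Allowing centers outside $\mathcal K$ changes only $C$.

### 2.3. The weight selection problem

The *undamped trajectories of order at most $r$* form the set

$$\mathcal U_r=\Big\{x:\ x_k=\sum_jP_j(k)\,z_j^k,\quad |z_j|=1,\quad\sum_j(1+\deg P_j)\le r\Big\},$$

where the $P_j$ are complex polynomials. This set includes motion with constant velocity or acceleration, periodic motion, and sums of arbitrarily close sinusoids.

Fix $p\in(0,1/2)$, and let $\Omega$ contain each frame independently with probability $p$. The weights do not depend on $\Omega$. We say that $\lambda$ *cleans order $r$ on $\Omega$* if, for every $x\in\mathcal U_r$ and every $e$ supported on $\Omega$, the unique minimizer of (1) with $d=x+e$ is $x$.

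The *capacity* $R(\lambda)$ is the largest $r\le n$ for which this happens with probability at least $1/2$, or 0 if there is none. Put $R^*(\lambda)=\max_{\beta>0}R(\beta\lambda)$.

**Problem 1.** *Determine $R^*(\lambda)$, and find the weights that maximize it.*

We call the weights *regular* if $\lambda_k=\varphi(\nu_k)$, where $\varphi$ is positive and nondecreasing and $\varphi(\nu)/\nu$ is nonincreasing. The two choices in use, $\varphi\propto1$ and $\varphi\propto\nu$, are the extreme cases.

**Remark 1.** Every choice of $\lambda$ is an instance of SRPCA, with $(\mathbf W_e)_{ij}=\lambda_{i+j}/\nu_{i+j}$ in the notation of [1]. Changing $\lambda$ changes only the thresholds in one step of their algorithm.

**Remark 2.** Some restriction on damping is needed. An outlier in the first frame has a Hankel matrix of rank one and is a limit of decaying exponentials.

## 3. The admissible weights

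Weights that are too large force the solution to follow the outliers. Weights that are too small allow part of the trajectory to be discarded. Both limits turn out to be proportional to $\sqrt{\nu_k}$, but the lower one does not apply within about $n/r^2$ frames of either end.

### 3.1. A sufficient condition

**Theorem 1.** *There are an absolute constant $\alpha\in(0,1/4]$ and constants $K_p,\varepsilon_p>0$ with the following property. Let $r\ge1$ and $0<\varepsilon\le\varepsilon_p$, and suppose that*

$$0\le\lambda_k\le\varepsilon\sqrt{\nu_k}\ \text{ for all }k,\qquad \lambda_k\ge K_p\,r\sqrt{\nu_k/n}\ \text{ whenever }\nu_k\ge\alpha n/r^2. \tag{2}$$

*Then the following holds with probability at least $1-Ce^{-c/\varepsilon^2}\ge1/2$. For every $x\in\mathcal U_r$, every $e$ supported on $\Omega$ and every noise vector $y$, each minimizer $\hat a$ of (1) with $d=x+e+y$ satisfies*

$$\|H(\hat a-x)\|_*\le8\|y\|_\lambda .$$

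*In particular, $R(\lambda)\ge r$.*

*Proof.* See Appendix A. □

### 3.2. Necessary conditions

For regular weights, the same two conditions are necessary up to constants.

**Theorem 2.** *Let $n>16/p$, let $\lambda$ be regular, and suppose that $R(\lambda)\ge r\ge1$. Then*

$$\lambda_k\le C_p\sqrt{\nu_k}\ \text{ for all }k,\qquad \lambda_k\ge c_p\,r\sqrt{\nu_k/n}\ \text{ whenever }\nu_k\ge\alpha n/r^2 .$$

*Proof.* See Appendix B. □

To combine the two theorems, write $\psi_k=\lambda_k/\sqrt{\nu_k}$. Let $\Gamma(\lambda)$ be the largest integer $r\ge1$ such that

$$\min_{k:\ \nu_k\ge n/r^2}\psi_k\ \ge\ \frac r{\sqrt n}\,\max_k\psi_k. \tag{3}$$

For regular weights (3) holds at $r=1$, so $1\le\Gamma\le\sqrt n$.

**Corollary 1.** *If $\lambda$ is regular and $n>16/p$, then $c_p\Gamma(\lambda)\le1+R^*(\lambda)\le C_p\Gamma(\lambda)$.*

*Proof.* Regularity gives

$$\psi_k\ge\sqrt{\nu_k/\nu_l}\;\psi_l\qquad\text{if }\nu_k\le\nu_l. \tag{4}$$

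Hence extending the minimum in (3) to $\nu_k\ge\alpha n/r^2$ lowers it by a factor of at most $\sqrt{2/\alpha}$. Scale $\lambda$ so that $\max\psi_k=\varepsilon_p$. Then $r=\lfloor c_p\Gamma\rfloor$ is zero or satisfies (2), which proves the first inequality. By Theorem 2, $\lfloor c_pR^*\rfloor$ is zero or satisfies (3), which proves the second. □

Irregular weights cannot exceed order $\sqrt n$ either. A *comb of period $r$* is the indicator of a residue class modulo $r$. It is a sum of $r$ equally spaced sinusoids, and is the classical extremal signal for the uncertainty principle [7].

**Theorem 3.** *Let $\lambda\ge0$ have at most $m$ nonzero entries, and let $8\sqrt m/p<r\le n$. There is a comb $x$ of period $r$ such that, with probability at least $1-16/(pr)$, $x$ is not a minimizer of (1) for $d=x+\mathbf 1_\Omega$. In particular, $R(\lambda)\le12\sqrt n/p$ for all weights and all $n\ge9$.*

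*Proof.* See Appendix C. □

## 4. Applications

Throughout this section $n>16/p$.

### 4.1. Power law weights

**Corollary 2.** *Let $\lambda_k=\nu_k^\theta$. Up to factors depending only on $p$, the quantity $1+R^*(\lambda)$ equals $n^\theta$ for $0\le\theta\le1/2$, and $n^{1/(4\theta)}$ for $1/2\le\theta\le1$.*

*Proof.* For $\theta\le1/2$, condition (3) reads $r\le n^\theta$. For $\theta\ge1/2$ it reads $(\lceil n/r^2\rceil/n)^{\theta-1/2}\ge r/\sqrt n$. This holds if $r^{2\theta}\le\sqrt n$. Conversely, it implies $r\le\sqrt n$, hence $\lceil n/r^2\rceil\le2n/r^2$ and $r^{2\theta}\le\sqrt{2n}$. Apply Corollary 1. □

The value $n^{1/4}$ at $\theta=1$ is consistent with [5]. The trajectories responsible for it concentrate near one end of the window, and are excluded there by incoherence.

### 4.2. Outlier removal with square root weights

Take $\lambda_k=K_pr\sqrt{\nu_k/n}$ with $r\le c_p\sqrt n$. By Theorem 1, every trajectory in $\mathcal U_r$ is recovered with probability at least $1-C\exp(-c_pn/r^2)$. If the order is unknown, the choice $\lambda_k=\varepsilon_p\sqrt{\nu_k}$ has capacity at least $\lfloor c_p\sqrt n\rfloor$. Among regular weights, this profile is the only optimal one up to bounded factors.

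**Corollary 3.** *If $\lambda$ is regular and $R^*(\lambda)\ge\delta\sqrt n$, then $\min_k\psi_k\ge c_p\delta^2\max_k\psi_k$.*

*Proof.* Corollary 1 gives $\Gamma\ge c_p\delta\sqrt n$. Use (3) with $r=\Gamma$ when $\nu_k\ge n/\Gamma^2$. For the other frames, use (4) with $\nu_l=\lceil n/\Gamma^2\rceil\le2n/\Gamma^2$. □

### 4.3. The sample complexity of Robust-EMaC

Up to logarithms, the number of samples required in [5] is linear in $r$ without outliers and quadratic with them. This gap is a property of the program itself.

Let $S$ be a uniformly random set of $m$ frames, independent of $\Omega$. Let $\lambda_k=\beta\nu_k\mathbf 1_S(k)$, for any deterministic $\beta>0$. Let $x$ be the indicator of the multiples of $r$, where $r\le n$. The normalized Vandermonde Gram matrix of its frequencies has eigenvalues at least $r\lfloor n/r\rfloor/n\ge1/2$, so $\mu_1\le2$ in the sense of [5].

**Corollary 4.** *If $m\ge80/p$ and $320\sqrt m/p\le r\le n$, then with probability at least $0.9$, $x$ is not a minimizer of (1) for $d=x+\mathbf 1_\Omega$.*

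*Proof.* We use failure criteria (b) and (c) of Appendix C. We have $\mathbb E\|x\|_\lambda\le2\beta mn/r$. If $\beta\le r/(40m)$, Markov's inequality gives $\|x\|_\lambda<n/2$ with probability at least $0.9$, and (b) applies.

Otherwise, count the frames in $S\cap\Omega$ with $\nu_k\ge n/2$. This count has mean at least $pm/2$ and variance at most its mean. It is therefore at least $pm/4$ with probability at least $1-8/(pm)\ge0.9$. On that event $\sum_{k\in\Omega}\lambda_k>prn/320\ge n\sqrt m$, and (c) applies. □

## 5. Conclusions

For undamped trajectories with randomly placed outliers, a frame that occurs $\nu$ times in the Hankel matrix should be charged in proportion to $\sqrt\nu$. This choice attains the largest possible worst-case order, $\sqrt n$. Both existing choices lose a power of $n$.

The results concern exact minimizers, scalar trajectories and square Hankel matrices. The constants were not optimized, and we make no numerical claim for short sequences such as the 250 frames used in [1]. The sharp dependence on $p$, and a matching positive result when most frames are missing, remain open here.

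## A. Proof of Theorem 1

We bound the change in each term of (1) under a perturbation $h$. Sections A.1 and A.2 treat the nuclear norm and are deterministic. Section A.3 treats the $\ell_1$ term and does not involve $x$.

### A.1. Undamped trajectories near the ends of the window

The following estimate replaces incoherence.

**Lemma 1.** *There is an absolute constant $K$ such that, if $x\in\mathcal U_r$ and $P$ is the orthogonal projection onto $(\ker H(x))^\perp$, then*

$$\|P\Pi_L\|_*\le Kr\sqrt{L/n}\qquad(1\le L\le n).$$

*The same holds for the last $L$ coordinates.*

The case $L=1$ is a discrete form of the endpoint inequality for exponential sums of Kós, Erdélyi and Denisov; see [8]. The use of a bounded annihilating polynomial goes back to Halász, as described there. Ours is built from the spectrum used in the MUSIC method [12].

For a finite positive measure $\mu$ on $\mathbb T$, put

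$$G(z)=\frac12\int\frac{\xi+z}{\xi-z}\,d\mu(\xi),\qquad Q_\mu=e^{-G}.$$

Since $\operatorname{Re}G\ge0$, multiplication by $Q_\mu$ is a contraction $T_\mu$ on $H^2$. Its adjoint maps $\mathcal P_L$ into itself. Define

$$D_\mu=(I-T_\mu T_\mu^*)^{1/2},\qquad\Delta_L(\mu)=\|D_\mu\Pi_L\|_*.$$

From $T_{\mu+\mu'}=T_\mu T_{\mu'}$ we get $\|D_{\mu+\mu'}f\|^2=\|D_\mu f\|^2+\|D_{\mu'}T_\mu^*f\|^2$. So $D_{\mu+\mu'}\Pi_L$ has the same singular values as the operator obtained by stacking $D_\mu\Pi_L$ and $D_{\mu'}\Pi_LT_\mu^*\Pi_L$. Hence

$$\Delta_L(\mu+\mu')\le\Delta_L(\mu)+\Delta_L(\mu'). \tag{5}$$

**Lemma 2.** *If $\mu$ has mass at most $M$ and is supported on an arc $I$ with $|I|\le\max\{1/L,\sqrt{M/L}\}$, then $\Delta_L(\mu)\le C\sqrt{LM}$.*

*Proof.* Write $D=D_\mu$. For $|w|<1$ let $k_w(z)=(1-\bar wz)^{-1}$ and $g_w=\partial_{\bar w}(\bar wk_w)=k_w^2$. We have $T_\mu^*k_w=\overline{Q_\mu(w)}k_w$ and

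$$\frac{G(z)+\overline{G(w)}}{1-z\bar w}=\int\frac{d\mu(\xi)}{(1-\bar\xi z)(1-\xi\bar w)}.$$

Using $1-e^{-u}=u\int_0^1e^{-su}ds$, we obtain

$$\langle D^2k_w,k_z\rangle=\frac{1-Q_\mu(z)\overline{Q_\mu(w)}}{1-z\bar w}=\int_0^1\!\!\int\chi_{s,\xi}(z)\overline{\chi_{s,\xi}(w)}\,d\mu(\xi)\,ds,$$

where $\chi_{s,\xi}(z)=e^{-sG(z)}/(1-\bar\xi z)$. Multiply by $z\bar w$, differentiate in $z$ and $\bar w$, and set $z=w$. This gives

$$\|Dg_w\|^2=\int_0^1\!\!\int|(z\chi_{s,\xi})'(w)|^2\,d\mu\,ds.$$

Let $t$ be the distance from $w$ to $I$. Since $|G'(w)|\le M/t^2$ and $|e^{-sG}|\le1$,

$$\|Dg_w\|\le\sqrt M\,(t^{-2}+Mt^{-3}). \tag{6}$$

Fix an integer $1\le\ell\le L$. Put $\rho=1-1/(2\ell)$ and $w=\rho\zeta$ with $\zeta\in\mathbb T$. Then $\|k_w\|\le C\ell^{1/2}$, $\|g_w\|\le C\ell^{3/2}$, and $t\ge c(1/\ell+\operatorname{dist}(\zeta,I))$. We claim that

$$\int\|Dg_{\rho\zeta}\|\,d\zeta\le C\ell\sqrt M. \tag{7}$$

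If $\ell M\le1$, then $|I|\le1/\ell$, and integrating (6) gives $C\sqrt M(\ell+M\ell^2)\le C\ell\sqrt M$.

If $\ell M>1$, then $|I|\le\delta\doteq\sqrt{M/\ell}$. The points within $\delta$ of $I$ contribute at most $C\delta\ell^{3/2}=C\ell\sqrt M$, because $\|D\|\le1$. By (6), the others contribute at most $C\sqrt M(\delta^{-1}+M\delta^{-2})\le C\ell\sqrt M$. This proves (7).

The operator $\int g_{\rho\zeta}k_{\rho\zeta}^*\,d\zeta$ is diagonal, with entries $(j+1)\rho^{2j}$. These are at least $\ell/8$ for $\lfloor\ell/2\rfloor\le j<\ell$. Therefore

$$\|D(\Pi_\ell-\Pi_{\lfloor\ell/2\rfloor})\|_*\le\frac8\ell\int\|Dg_{\rho\zeta}\|\,\|k_{\rho\zeta}\|\,d\zeta\le C\sqrt{\ell M}.$$

Sum over $\ell=L,\lfloor L/2\rfloor,\dots,1$. □

*Proof of Lemma 1.* There is a polynomial $q$ of degree $r$, with all zeros on $\mathbb T$, such that $\sum_lq_lx_{k+l}=0$. Every multiple of $q$ in $\mathcal P_n$ lies in $\ker H(x)$. In particular $\operatorname{rank}P\le r$.

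Put $N=\lfloor n/3\rfloor$. The bound $\|P\Pi_L\|_*\le\min\{r,\sqrt{rL}\}$ proves the lemma if $L>N$ or $16r\ge N$. Assume from now on that $L\le N$ and $16r<N$.

*Step 1: an annihilating polynomial.* Choose an orthonormal basis $f_1,\dots,f_N$ of $\mathcal P_N$ whose last $N-r$ members span $q\mathcal P_{N-r}$. On $\mathbb T$ we have $\sum_j|f_j|^2=N$. Set

$$V=\frac1N\sum_{j\le r}|f_j|^2.$$

This is a trigonometric polynomial of degree less than $N$, with $0\le V\le1$ and $\int V=r/N$. Moreover, $(1-V)/|q|^2$ is bounded.

By (F2), $1-V^2=|Q|^2$ for an outer polynomial $Q$ of degree at most $2N-2$. The polynomial $q$ divides $Q$, since $Q/q$ is bounded on $\mathbb T$. After normalizing $Q(0)>0$, we have $Q=Q_\mu$ with $d\mu=-\log(1-V^2)\,d\zeta$.

For $f\in\mathcal P_L$, the polynomial $T_\mu T_\mu^*f$ is a multiple of $q$ of degree less than $n$. Thus $Pf=PD_\mu^2f$, and

$$\|P\Pi_L\|_*\le\Delta_L(\mu). \tag{8}$$

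*Step 2: splitting the circle.* Divide $\mathbb T$ into $N$ equal closed arcs $J$, and let $v_J=\max_JV$. Since $v_J\le N\int_JV+\int_J|V'|$, (F3) gives $\sum_Jv_J\le8r$. Call $J$ *bad* if $v_J>1/2$, and *good* otherwise. There are at most $16r<N$ bad arcs.

A good arc has $\mu(J)\le2v_J^2/N$ and length at most $1/L$. By Lemma 2,

$$\Delta_L(\mu|_J)\le Cv_J\sqrt{L/N}. \tag{9}$$

*Step 3: the bad arcs.* Let $I$ be a maximal run of $b$ consecutive bad arcs. An endpoint $\zeta_0$ of $I$ belongs to a good arc, so $|Q(\zeta_0)|^2\ge3/4$. Put $\rho=1-b/N$. Every zero $u$ of $Q$ has $|u|\ge1$, so $\operatorname{Re}\frac{\zeta_0}{\zeta_0-u}\le\frac12$ and

$$\Big|\frac{\rho\zeta_0-u}{\zeta_0-u}\Big|\ge\frac{1+\rho}2\ge e^{-b/N}.$$

Multiplying over the zeros gives $-\log|Q(\rho\zeta_0)|^2\le\log(4/3)+4b\le5b$.

The left side is the Poisson integral of $\mu$ at $\rho\zeta_0$, and the Poisson kernel is at least $cN/b$ on $I$. Hence $\mu(I)\le M\doteq Cb^2/N$, where we take $C\ge1$. Since $|I|=b/N\le\sqrt{M/L}$, Lemma 2 gives

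$$\Delta_L(\mu|_I)\le Cb\sqrt{L/N}. \tag{10}$$

Summing (9) and (10) by means of (5) yields $\Delta_L(\mu)\le Cr\sqrt{L/N}$. With (8), this proves the bound. The statement for the last coordinates follows because $\mathcal U_r$ is invariant under time reversal. □

### A.2. The nuclear norm term

Fix $\alpha\le1/4$ so that $48K\sqrt{2\alpha}\le1$.

**Lemma 3.** *For every $x\in\mathcal U_r$ and every $h$,*

$$\|H(x+h)\|_*-\|H(x)\|_*\ge\tfrac12\|H(h)\|_*-4Kr\sum_{k:\ \nu_k\ge\alpha n/r^2}\sqrt{\nu_k/n}\,|h_k|.$$

*Proof.* Let $X=H(x)$, $Z=H(h)$ and $Z_0=(I-P^T)Z(I-P)$. Hankel matrices are symmetric, so $X=P^TXP$ and $\|Z-Z_0\|_*\le2\|ZP\|_*$. By (F1), $\|X+Z_0\|_*=\|X\|_*+\|Z_0\|_*$. It follows that

$$\|X+Z\|_*-\|X\|_*\ge\|Z\|_*-4\|ZP\|_*. \tag{11}$$

We split $h$ into two end pieces and a remainder. Let $\ell=\lfloor\alpha n/r^2\rfloor$. If $\ell=0$, the end pieces are zero. Otherwise the first is $\tau h$, where

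$$\tau_k=2\big(1-\tfrac k{2\ell}\big)_+-\big(1-\tfrac k\ell\big)_+ .$$

This sequence lies in $[0,1]$, equals 1 for $k\le\ell$, and vanishes for $k\ge2\ell$. The second end piece uses the time reversal of $\tau$. The two supports are disjoint.

Replacing $h_k$ by $\zeta^kh_k$ multiplies $Z$ on both sides by diagonal unitary matrices. Each triangular factor in $\tau$ is an average of these modulations against a Fejér kernel. Thus $\|H(\tau h)\|_*\le3\|Z\|_*$. Since $H(\tau h)=H(\tau h)\Pi_{2\ell}$, Lemma 1 gives

$$\|H(\tau h)P\|_*\le3K\sqrt{2\alpha}\,\|Z\|_*\le\|Z\|_*/16.$$

The same bound holds at the other end.

The remainder is supported where $\nu_k\ge\alpha n/r^2$, and its entries are bounded by $|h_k|$. The Hankel matrix $A_k$ of a unit impulse at $k$ has operator norm 1. It is supported on the first or last $\nu_k$ columns, so $\|A_kP\|_*\le Kr\sqrt{\nu_k/n}$. Substitute these bounds in (11). □

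### A.3. The $\ell_1$ term

Let $s_k=-1$ on $\Omega$ and $s_k=1$ elsewhere. Put $\gamma=1-2p$ and $\xi_k=\gamma-s_k$. The $\xi_k$ are independent, centered and bounded by 2.

The next lemma combines Maurey's empirical method [11] with thresholding as in [6]. The thresholding step is what removes the logarithm of the dimension.

**Lemma 4.** *Let $J$ be a set of at most $L$ frames. Let $\mathcal K\subset\mathbb C^J$ be the convex hull of at most $17L$ fixed vectors, including $0$, whose entries have modulus at most $L^{-1/2}$. For $\eta\in(0,1]$ there is $t_\eta$, depending only on $\eta$, such that for $t\ge t_\eta$, with probability at least $1-2e^{-ct^2-\sqrt L}$,*

$$X_u\doteq\sum_{k\in J}\xi_k|u_k|\le\eta\|u\|_1+t\qquad\text{for all }u\in\mathcal K.$$

*Proof.* Let $M=t/\eta\ge1$ and $\mathcal K_M=\{u\in\mathcal K:\|u\|_1\le M\}$. It suffices to show $X_u\le t$ on $\mathcal K_M$. Indeed, if $\|u\|_1>M$, applying that bound to $Mu/\|u\|_1$ gives $X_u\le\eta\|u\|_1$.

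Given $u\in\mathcal K_M$, let $v$ be the average of $j$ independent random generators of $\mathcal K$, each with mean $u$. It takes values in a fixed set of size at most $\binom{17L+j}j$. The error $g=v-u$ satisfies

$$\mathbb E\|g\|_2^2\le1/j,\qquad\mathbb E|g_k|^4\le C/(jL)^2.$$

For $\tau>0$, let $v'$ be obtained from $v$ by zeroing the entries of modulus at most $2\tau$. There are three cases.

- If $|g_k|\le\tau$ and the entry is kept, then $|u_k|>\tau$, so $|v_k'-u_k|^2\le\tau|u_k|$.
- If $|g_k|\le\tau$ and the entry is zeroed, then $|u_k|\le3\tau$, so $|v_k'-u_k|^2\le3\tau|u_k|$.
- If $|g_k|>\tau$, then $|v_k'-u_k|^2\le9|g_k|^2\le9|g_k|^4/\tau^2$.

With $\tau=(Mj^2L)^{-1/3}$, these give

$$\mathbb E\|v'-u\|_2^2\le3\tau M+\frac C{j^2L\tau^2}\le\frac Cj\Big(\frac{M^2j}L\Big)^{1/3}.$$

Using either $v$ or $v'$, we can therefore cover $\mathcal K_M$ by $\binom{17L+j}j$ balls of radius

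$$\delta_j=Cj^{-1/2}\min\{1,(M^2j/L)^{1/6}\}.$$

The radius $\varrho$ of $\mathcal K_M$ satisfies $\varrho^2\le\min\{1,M/\sqrt L\}$, so $\varrho\le\delta_1$. Split the entropy integral at the points $\delta_j$, with $j$ a power of two. It is at most

$$C\sum_{j\le L}\min\{1,(M^2j/L)^{1/6}\}\sqrt{\log\frac{eL}j}+C\sum_{j>L}\sqrt{\frac Lj\log\frac{ej}L}\le C\log^{3/2}(2M).$$

By Hoeffding's inequality, $X_u$ has the increments required in (F4). For $t\ge t_\eta$, the entropy term there is at most $t/2$. Hence $\sup_{\mathcal K_M}X_u\le t$, except with probability

$$2\exp\big(-ct^2\max\{1,\sqrt L/M\}\big)\le2\exp\big(-\tfrac c2t^2-\tfrac c2\eta t\sqrt L\big).$$

Increase $t_\eta$ so that $c\eta t_\eta\ge2$. □

**Lemma 5.** *If $0\le\lambda_k\le\varepsilon\sqrt{\nu_k}$ and $\varepsilon\le\varepsilon_p$, then with probability at least $1-Ce^{-c/\varepsilon^2}$,*

$$\sum_ks_k\lambda_k|h_k|\ge\frac\gamma2\|h\|_\lambda-\frac14\|H(h)\|_*\qquad\text{for all }h.$$

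*Proof.* We use a dyadic decomposition modeled on Peller's description of trace class Hankel operators [10]. For each power of two $L\le n$, let

$$J_L=\{0\le k<n:\ L\le k+1<2L\},\qquad I_L=\{0\le i<n:\ L/4<i+1\le2L\}.$$

Let $B_L$ be the principal block of $H(h)$ on $I_L$. The sets $I_L$ split into three families of pairwise disjoint sets, so $\sum_L\|B_L\|_*\le3\|H(h)\|_*$.

Let $m_k$ be the number of occurrences of $h_k$ in $B_L$. For $k\in J_L$ we have $m_k\ge k+1-L/2\ge L/2$, and thus $\lambda_k/m_k\le3\varepsilon L^{-1/2}$. Define

$$f(\zeta)=\sum_{i,j\in I_L}(B_L)_{ij}\zeta^{i+j}=\sum_km_kh_k\zeta^k.$$

Averaging over the $4L$-th roots of unity gives

$$m_kh_k=\operatorname{avg}f(\zeta)\zeta^{-k},\qquad\operatorname{avg}|f(\zeta)|\le\|B_L\|_*.$$

The inequality follows from Cauchy–Schwarz and Parseval for a matrix of rank one, and then from the singular value decomposition.

Let $\mathcal K$ be the convex hull of $0$ and the vectors

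$$\Big(\frac{\lambda_k}{3\varepsilon m_k}\,\omega\zeta^{-k}\Big)_{k\in J_L},\qquad\omega^4=1,\quad\zeta^{4L}=1.$$

Separating the real and imaginary parts of $f(\zeta)$ shows that $(\lambda_kh_k)_{k\in J_L}\in6\varepsilon\|B_L\|_*\,\mathcal K$. Apply Lemma 4 with $\eta=\gamma/2$ and $t=1/(144\varepsilon)$, which is allowed when $\varepsilon_p$ is small. On its event, for all $h$,

$$\sum_{k\in J_L}\xi_k\lambda_k|h_k|\le\frac\gamma2\sum_{k\in J_L}\lambda_k|h_k|+\frac1{24}\|B_L\|_*.$$

Sum over $L$, and treat the frames $k\ge n$ in the same way after time reversal. This gives $\sum_k\xi_k\lambda_k|h_k|\le\frac\gamma2\|h\|_\lambda+\frac14\|H(h)\|_*$, which is the claim. The failure probabilities sum to at most $4e^{-ct^2}\sum_Le^{-\sqrt L}\le Ce^{-c/\varepsilon^2}$. □

### A.4. End of the proof

Take $K_p=8K/\gamma$, and decrease $\varepsilon_p$ so that the event of Lemma 5 has probability at least $1/2$. For $d=x+e+y$, the triangle inequality gives

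$$\|d-x-h\|_\lambda-\|d-x\|_\lambda\ge\sum_ks_k\lambda_k|h_k|-2\|y\|_\lambda.$$

Add the inequality of Lemma 3 and apply Lemma 5. By (2), the term $\frac\gamma2\|h\|_\lambda$ dominates the negative term of Lemma 3. Therefore

$$F(x+h)-F(x)\ge\tfrac14\|H(h)\|_*-2\|y\|_\lambda.$$

At a minimizer the left side is nonpositive, which proves the theorem. □

## B. Proof of Theorem 2

Extend $\varphi$ by linear interpolation, with $\varphi(0)=0$ and $\varphi$ constant beyond $n$. Regularity then gives

$$\varphi(t')\le\max\{1,t'/t\}\,\varphi(t)\qquad(t,t'>0). \tag{12}$$

*The upper bound.* Let $L$ be an integer with $16/p<L\le n$. Let $e$ be the indicator of $\{k\in\Omega:L/2\le k+1\le L\}$. By Chebyshev's inequality, this set has at least $pL/4$ elements with probability greater than $1/2$. So some $\Omega$ on which $\lambda$ cleans order $r$ has this property.

Take $x=0$ and $d=e$. Then $F(0)\le F(e)$, and $H(e)$ is supported on an $L\times L$ block. Hence

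$$pL\varphi(L)/8\le\|e\|_\lambda\le\|H(e)\|_*\le L^{3/2}.$$

Thus $\varphi(L)\le8\sqrt L/p$. Smaller $L$ are covered by monotonicity.

*Test trajectories.* Let $j,s\ge1$ be integers and put $\kappa=n/j^2$. We claim that

$$s(3j-2)\le r\ \text{ and }\ s\le\kappa\quad\Longrightarrow\quad\varphi(\kappa)\ge cs. \tag{13}$$

The identity $\Phi(\sin^2t)=\big(\frac{\sin jt}{j\sin t}\big)^2$ defines a polynomial $\Phi$ of degree $j-1$. Put $b_k=\Phi(k/(2n))^3$. The bounds $|\sin jt|\le\min\{1,j|\sin t|\}$, and $2t/\pi\le\sin t\le t$ on $[0,\pi/2]$, give

$$0\le b_k\le\min\{1,(2\kappa/k)^3\},\qquad b_k\ge(2/\pi)^6\ \text{ for }k\le2\kappa.$$

For each residue $u$ modulo $s$, let $x^u_k=b_k$ if $k\equiv u$, and $x^u_k=0$ otherwise. This is a polynomial of degree $3j-3$ times a sum of $s$ sinusoids, so $x^u\in\mathcal U_r$. Cleaning with $e=0$ requires $F(x^u)\le F(0)$, that is,

$$\|H(x^u)\|_*\le\|x^u\|_\lambda. \tag{14}$$

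Let $\ell=s\lfloor\kappa/s\rfloor\ge\kappa/2$. Let $Y$ have entries $s/\ell$ at the positions $(i,i')$ with $i,i'<\ell$ and $i+i'\equiv u$, and zeros elsewhere. After permuting rows and columns, $Y$ consists of $s$ constant square blocks of side $\ell/s$, so $\|Y\|=1$. Therefore

$$\|H(x^u)\|_*\ge\operatorname{tr}(Y^TH(x^u))\ge(2/\pi)^6\ell.$$

Sum (14) over $u$, and use (12) together with $\nu_k\le k+1$ and $\kappa\ge1$:

$$cs\kappa\le\sum_k\lambda_kb_k\le\varphi(\kappa)\sum_k\max\Big\{1,\frac{k+1}\kappa\Big\}b_k\le C\kappa\varphi(\kappa).$$

This proves (13).

*The lower bound.* Taking $j=1$ and $s=r$ gives $\varphi(n)\ge cr$. With the upper bound, this shows $r\le C_p\sqrt n$.

Now let $L$ be an integer with $\alpha n/r^2\le L\le n$, and choose

$$j=\min\{\lfloor\sqrt{n/L}\rfloor,\lceil r/3\rceil\},\qquad s=\min\{\lfloor r/(3j-2)\rfloor,\lfloor\kappa\rfloor\}.$$

Then $c\sqrt{n/L}\le j\le\sqrt{n/L}$, so $L\le\kappa\le CL$. Also $s\ge1$, and

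$$s\ge c\min\{r\sqrt{L/n},\,L\}\ge c_pr\sqrt{L/n}.$$

By (12) and (13), $\varphi(L)\ge c\varphi(\kappa)\ge c_pr\sqrt{L/n}$. □

## C. Proof of Theorem 3

Let $x$ be any comb of period $r\le n$, and let $d=x+\mathbf 1_\Omega$. After permuting rows and columns, $H(x)$ is block diagonal with $r$ all-ones blocks, whose sides are at least $\lfloor n/r\rfloor$. Thus $\|H(x)\|_*\ge n/2$. Each of the following conditions implies that $x$ is not a minimizer.

**(a)** *Some $k\in\Omega$ has $\lambda_k>n$.* Replacing $x_k$ by $d_k$ saves $\lambda_k$ and adds at most $\nu_k\le n$ to the nuclear norm.

**(b)** *$\|x\|_\lambda<n/2$.* Then $F(0)\le\|x\|_\lambda+\|\mathbf 1_\Omega\|_\lambda<F(x)$.

**(c)** *$\sum_{k\in\Omega}\lambda_k>n\sqrt m$.* Let $e$ be the indicator of the frames of $\Omega$ with nonzero weight. Then $\|H(e)\|_*\le\sqrt n\,\|H(e)\|_F\le n\sqrt m$, so $F(x+e)<F(x)$.

Let $B=\{k:\lambda_k>n\}$. If $|B|\ge r/2$, then (a) holds except with probability $(1-p)^{r/2}\le2/(pr)$. If some comb satisfies (b), that comb always fails.

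In the remaining case, at least $r/2$ residue classes avoid $B$, and each has total weight at least $n/2$. Hence $\Lambda\doteq\sum_{k\notin B}\lambda_k\ge rn/4$. The sum $\sum_{k\in\Omega\setminus B}\lambda_k$ has mean $p\Lambda$ and variance at most $pn\Lambda$. By Chebyshev's inequality it is at least $prn/8>n\sqrt m$, except with probability $4n/(p\Lambda)\le16/(pr)$. Then (c) holds.

For the last assertion, take $m=2n-1$ and $r=\lfloor8\sqrt m/p\rfloor+1$. If $r>n$ there is nothing to prove. Otherwise the failure probability exceeds $1-2/\sqrt m>1/2$, so $R(\lambda)\le8\sqrt m/p\le12\sqrt n/p$. □
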